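# EXACT LOCAL CONVERGENCE ORDERS OF THE RIEMANNIAN AUGMENTED LAGRANGIAN METHOD FOR SEMIALGEBRAIC NONSMOOTH TERMS UNDER STABLE GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian augmented Lagrangian method (RALM) is known to converge linearly under manifold strong variational sufficiency combined with quadratic growth of a local dual function. We drop the dual assumption and study the rate of each individual run. The smooth data are $\mathcal C^2$, the initial multiplier is near a Lagrange multiplier, the subproblems are solved locally to a small relative accuracy, and the penalties $\rho_k$ and dual steps lie in a range containing the usual choices. Our hypothesis is a stable growth condition. It follows from strong variational sufficiency, and also from the ordinary second-order sufficient condition when the nonsmooth term is $\mathcal C^2$-reducible. Let $t_k=\rho_0+\dots+\rho_{k-1}$. For every closed convex nonsmooth term, the primal error is $o(t_k^{-1/2})$. If this term is semialgebraic and $\rho_k=o(t_k)$, then every run either converges linearly or has multiplier error of exact order $t_k^{-1/(p-2)}$ and primal error $O(t_k^{-p/(2p-4)})$. Here $p>2$ belongs to a finite set of rationals determined by first-order data. For semidefinite constraints $p\ge4$, so a primal error $o(1/t_k)$ already forces linear convergence.

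**Key words.** Riemannian augmented Lagrangian method, strong variational sufficiency, semialgebraic function, exact rate of convergence

**MSC codes.** 90C30, 90C22, 49J52, 65K05

## 1. Introduction.

We study the problem

$$\min\ f(x)+\theta(g(x))\quad\text{s.t.}\quad x\in\mathcal M, \tag{1.1}$$

in which $\mathcal M$ is a finite-dimensional Riemannian manifold with distance $d$, $\mathbb Y$ is a Euclidean space of dimension $m$, the maps $f:\mathcal M\to\mathbb R$ and $g:\mathcal M\to\mathbb Y$ are $\mathcal C^2$, and $\theta:\mathbb Y\to(-\infty,\infty]$ is proper, closed and convex. Put $\varphi(x,u)=f(x)+\theta(g(x)+u)$, $L(x,y)=f(x)+\langle y,g(x)\rangle$ and

$$l^\rho(x,y)=\min_u\Big\{\varphi(x,u)-\langle y,u\rangle+\frac\rho2\|u\|^2\Big\}. \tag{1.2}$$

Given a set $\mathcal U\subset\mathcal M$, the Riemannian augmented Lagrangian method (RALM) of [6, 25] iterates

$$x^{k+1}\approx\operatorname*{argmin}_{x\in\mathcal U}\,l^{\rho_k}(x,y^k),\qquad y^{k+1}=y^k+\tilde\rho_k\nabla_yl^{\rho_k}(x^{k+1},y^k). \tag{1.3}$$

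The Euclidean method goes back to Hestenes [12] and Powell [18]. Fernández and Solodov [9] proved its local linear convergence for nonlinear programs under the second-order sufficient condition (SOSC) alone, and Hang and Sarabi [10] extended this to piecewise linear-quadratic $\theta$. The corresponding results for semidefinite programs [24] and $\mathcal C^2$-decomposable functions [11] add a calmness assumption. Rockafellar [19, 20] took a different route, using strong variational sufficiency to identify the method with a proximal point algorithm on a local dual problem.

Zhou, Ding and Zhang [26] carried Rockafellar's approach to manifolds. Their rate theorem [26, Theorems 5.4 and 5.6] gives Q-linear convergence of the multipliers and R-linear convergence of the primal iterates, with no uniqueness assumption on the multiplier. Besides manifold strong variational sufficiency, it assumes that the local dual function falls off quadratically with the distance to its solution set. Their sufficient condition for this [26, Proposition 5.5] requires $\partial\theta(g(\bar x))$ to be polyhedral. The dual assumption can fail for a $2\times2$ semidefinite constraint, and the theorem then gives no rate.

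Sublinear rates are better understood for convex problems. Upper bounds from Hölder-type conditions are known for the proximal point algorithm [15] and for alternating projections [7]. Exact rates have been computed for particular classes of sets and functions [3, 17], and for a primal-dual method on a semidefinite example [13]. Our aim is the exact rate of every run of (1.3) on the nonconvex problem (1.1).

We work under a *stable growth condition*. It follows from manifold strong variational sufficiency for every $\theta$, and from the manifold SOSC (M-SOSC) for $\mathcal C^2$-reducible $\theta$. A *run* is a sequence (1.3) that starts near a multiplier and obeys the parameter rule (5.1) and the relative stopping rule (5.2). With $t_k=\sum_{j<k}\rho_j$, we prove the following.

* For every $\theta$, each run converges to a KKT pair $(\bar x,y^*)$, and $d(x^k,\bar x)=o(t_k^{-1/2})$ (Theorem 5.3). The rate is linear under a directional condition at $y^*$ that is strictly weaker than dual quadratic growth (Theorem 5.4 and Section 7.2).
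* If $\theta$ is semialgebraic and $\rho_k=o(t_k)$, each run either converges linearly or satisfies two-sided bounds $\|y^k-y^*\|\asymp t_k^{-1/(p-2)}$, with $p$ in a fixed finite set. The primal error is then $O(t_k^{-p/(2p-4)})$. If $\theta$ is also reducible, this primal order is attained in every late block of iterations of a fixed length (Theorem 6.2).

The second statement is our main result. It needs no constraint qualification, error bound or uniqueness of the multiplier, and $f$, $g$ and $\mathcal M$ need not be analytic. Its constants may depend on the run. In the linear case we do not recover the explicit factor of [26].

The proof compares each step of (1.3) with a proximal step on a convex function built from first-order data at $\bar x$. The finite set of exponents was suggested by the characteristic exponents of analytic gradient flows, due to Kurdyka, Mostowski and Parusiński [14]. Our argument differs from theirs because the steps here are discrete and inexact. The idea that finite dimension controls the last iterate of a nonmonotone method comes from work on subgradient methods, see Beretta et al. [4]. We implement it by a pigeonhole argument in the manner of Erdős and Szekeres [8].

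Section 2 fixes notation, and Section 3 introduces the convex comparison function. Section 4 treats stable growth. Section 5 contains the analysis for general $\theta$, and Section 6 the exact orders. Applications follow in Section 7, and Section 8 concludes.

## 2. Preliminaries and notations.

Throughout, $(\bar x,\bar y)$ is a KKT pair of (1.1), that is, $\operatorname{grad}_xL(\bar x,\bar y)=0$ and $\bar y\in\partial\theta(g(\bar x))$. We write

$$\bar g=g(\bar x),\qquad A=Dg(\bar x),\qquad G=\partial\theta(\bar g),\qquad \bar\varphi=\varphi(\bar x,0).$$

Then $\operatorname{grad}_xL(\bar x,y)=A^*(y-\bar y)$, and the multiplier set is $Z=\{y\in G\mid A^*(y-\bar y)=0\}$. Its normal cone at $y$ is $N_Z(y)$, and $\Pi_G$ is the projection onto $G$. The letters $c,C$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$.

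The following class is the case of Shapiro's decomposable functions [22] in which the inner map is a submersion.

**Definition 2.1.** *The function $\theta$ is $\mathcal C^2$-reducible at $\bar g$ if $\theta(z)=\theta(\bar g)+\vartheta(\Xi(z))$ near $\bar g$, where $\vartheta$ is proper, closed and sublinear, $\Xi$ is $\mathcal C^2$, $\Xi(\bar g)=0$, and $J=\Xi'(\bar g)$ is onto.*

Polyhedral functions are reducible, and so are the indicators of second-order and semidefinite cones [5, Section 3.4.4]. The chain rule [21, Exercise 10.7] gives $G=J^*\partial\vartheta(0)$. Thus each $y\in G$ equals $J^*\mu(y)$ for a unique $\mu(y)\in\partial\vartheta(0)$, which depends continuously on $y$. For reducible $\theta$, the M-SOSC reads

$$\langle\xi,\operatorname{Hess}_xL(\bar x,\bar y)\xi\rangle+\langle\mu(\bar y),\Xi''(\bar g)[A\xi,A\xi]\rangle>0\quad\text{if }\xi\ne0,\ \vartheta(JA\xi)\le\langle\bar y,A\xi\rangle. \tag{2.1}$$

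For cone constraints the second term is the usual curvature term. The strong condition in [26, Theorem 4.7] uses the affine hull of the critical cone, whereas (2.1) uses only the cone.

A function is semialgebraic if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. This property is preserved by conjugation and partial minimization. We need one further fact.

**Lemma 2.2** ([16, Proposition 5.2]). *Let $\Lambda$ be a semialgebraic set and let $\psi:\Lambda\times(0,1)\to[0,1]$ be semialgebraic. There is a finite set $F\subset\mathbb Q$ such that, for each $\lambda\in\Lambda$, either $\psi(\lambda,s)=0$ for all small $s$, or $s^{-q}\psi(\lambda,s)$ has a finite positive limit as $s\downarrow0$ for some $q\in F$.*

## 3. The localized problem and the multiplier gap function.

As in [26], we fix a retraction $R=R_{\bar x}$ and mark composition with $R$ by a subscript, as in $g_R(\xi)=g(R(\xi))$. Let $\mathcal W_0\subset T_{\bar x}\mathcal M$ be a closed ball about $0$ whose radius is below the injectivity radius of $R$. On $\mathcal W_0$, the quantities $d(R(\xi),\bar x)$ and $\|\xi\|$ agree up to constant factors. Choose $K>0$ such that, for $\xi\in\mathcal W_0$ and $\|y-\bar y\|\le1$,

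$$|L_R(\xi,y)-L_R(0,y)-\langle A^*(y-\bar y),\xi\rangle|\le\tfrac K4\|\xi\|^2,\qquad \|g_R(\xi)-\bar g-A\xi\|\le\tfrac K2\|\xi\|^2. \tag{3.1}$$

**Definition 3.1.** *The multiplier gap function is*

$$Q(y)=\Delta(y)+\frac1{2K}\|A^*(y-\bar y)\|^2,\qquad\text{where }\Delta(y)=\theta(\bar g)+\theta^*(y)-\langle\bar g,y\rangle .$$

The function $Q$ is closed, convex and nonnegative, and its zero set is $Z$. Changing $K$ changes $Q$ by at most a constant factor. Its Moreau envelope is

$$Q_\rho(y)=\min_w\Big\{Q(w)+\frac1{2\rho}\|w-y\|^2\Big\}. \tag{3.2}$$

The proximal map is nonexpansive and fixes $\bar y$, so the minimizer in (3.2) satisfies $\|w-\bar y\|\le\|y-\bar y\|$.

For $z=g_R(\xi)+u$ and any $w$, we have the identity

$$\varphi_R(\xi,u)-\bar\varphi-\langle w,u\rangle=\big[\theta(z)-\theta(\bar g)-\langle w,z-\bar g\rangle\big]+L_R(\xi,w)-L_R(0,w). \tag{3.3}$$

The bracket is at least $-\Delta(w)$, with equality when $z\in\partial\theta^*(w)$. Hence, for $\xi\in\mathcal W_0$ and $\|w-\bar y\|\le1$,

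$$\varphi_R(\xi,u)-\bar\varphi-\langle w,u\rangle\ge-\Delta(w)+\langle A^*(w-\bar y),\xi\rangle-\tfrac K4\|\xi\|^2. \tag{3.4}$$

The next estimate needs no second-order condition.

**Proposition 3.2.** *Let $\mathcal W\subset\mathcal W_0$ be a neighborhood of $0$. There is $\beta\in(0,1/2]$ such that*

$$\inf_{\xi\in\mathcal W}l_R^\rho(\xi,y)\le\bar\varphi-Q_\rho(y)\qquad\text{whenever }\rho>0,\ \|y-\bar y\|\le\beta .$$

*Proof.* Let $w$ attain (3.2), and put $\xi=-A^*(w-\bar y)/K$ and $u'=(y-w)/\rho$. For small $\beta$ we have $\xi\in\mathcal W$. The optimality condition for $w$ says that $z=\bar g+A\xi+u'\in\partial\theta^*(w)$.

Let $e=g_R(\xi)-\bar g-A\xi$ and $u=u'-e$, so that $z=g_R(\xi)+u$. By (3.3) and (3.1),

$$\varphi_R(\xi,u)-\bar\varphi-\langle w,u\rangle\le-\Delta(w)-\tfrac{3K}4\|\xi\|^2=-Q(w)-\tfrac K4\|\xi\|^2 .$$

Also $\langle w-y,u\rangle+\frac\rho2\|u\|^2=\frac\rho2\|e\|^2-\frac\rho2\|u'\|^2$. Adding these relations gives

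$$l^\rho_R(\xi,y)\le\bar\varphi-Q_\rho(y)-\tfrac K4\|\xi\|^2+\tfrac\rho2\|e\|^2 .$$

Finally, $\frac K2\|\xi\|^2\le Q_\rho(y)\le\beta^2/(2\rho)$, so $\rho\|\xi\|^2\le1/K$. Then (3.1) yields $\frac\rho2\|e\|^2\le\frac K8\|\xi\|^2$. ∎

## 4. Manifold stable growth condition.

Our hypothesis is a lower bound that matches Proposition 3.2.

**Definition 4.1.** *Stable growth holds at $(\bar x,\bar y)$ at level $\bar\rho>0$ if there are $\kappa>0$, $\nu\ge1$, a compact neighborhood $\mathcal W\subset\mathcal W_0$ of $0$ and an open neighborhood $\mathcal Y$ of $\bar y$ such that*

$$l_R^{\bar\rho}(\xi,y)\ge\bar\varphi+\tfrac\kappa2\|\xi\|^2-\nu Q(y)\qquad\forall\,\xi\in\mathcal W,\ y\in\mathcal Y. \tag{4.1}$$

Since $\|\xi\|$ is comparable with the Riemannian distance, the condition does not depend on the retraction.

### 4.1. Strong variational sufficiency.

By [26, Proposition 4.2] and [19, Theorems 1 and 2], manifold strong variational sufficiency at level $\bar\rho$ amounts to the following property. The functions $l_R^{\bar\rho}(\cdot,y)$, for $y$ near $\bar y$, are strongly convex on a common neighborhood of $0$ with a common modulus $s>0$.

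**Proposition 4.2.** *For every $\theta$, manifold strong variational sufficiency at level $\bar\rho$ implies stable growth at level $\bar\rho$.*

*Proof.* Let $u$ attain the minimum defining $l^{\bar\rho}(\bar x,y)$. Then $w=y-\bar\rho u\in\partial\theta(\bar g+u)$, which means that $w$ minimizes $\Delta+\|\cdot-y\|^2/(2\bar\rho)$. By (3.3),

$$\bar\varphi-l^{\bar\rho}_R(0,y)=\Delta(w)+\frac1{2\bar\rho}\|w-y\|^2\le\Delta(y).$$

The gradient $h=\nabla_\xi l_R^{\bar\rho}(0,y)=A^*(w-\bar y)$ therefore satisfies $\|h\|^2\le CQ(y)$. Strong convexity gives

$$l^{\bar\rho}_R(\xi,y)\ge\bar\varphi-\Delta(y)-\|h\|^2/s+\tfrac s4\|\xi\|^2,$$

and (4.1) follows. ∎

### 4.2. The second-order sufficient condition.

The next result is a variant of the uniform growth estimates in [9, 11, 24]. It allows $y$ to lie outside $Z$.

**Proposition 4.3.** *Let $\theta$ be $\mathcal C^2$-reducible at $\bar g$. Then*

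$$\|y-\Pi_Gy\|^2+\|A^*(\Pi_Gy-\bar y)\|^2\le CQ(y)\qquad\text{for }\|y-\bar y\|\le1. \tag{4.2}$$

*If the M-SOSC (2.1) also holds, then stable growth holds at some level.*

*Proof.* Let $\hat y=\Pi_Gy$ and $h=y-\hat y$. The support function of $G$ is $\vartheta\circ J$, so $\vartheta(Jh)=\langle\hat y,h\rangle$. Since $J$ is onto and $\|h\|\le1$, for all small $t>0$ there is $z$ with $\Xi(z)=tJh$ and $\|z-\bar g-th\|\le Ct^2\|h\|^2$, uniformly in $y$. Consequently

$$\Delta(y)\ge\langle y,z-\bar g\rangle-\theta(z)+\theta(\bar g)\ge(t-Ct^2)\|h\|^2 .$$

Fixing a small $t$ bounds the first term in (4.2). The second is at most $2\|A^*(y-\bar y)\|^2+2\|A\|^2\|h\|^2$.

Now assume (2.1). We claim that for some integer $j$,

$$\varphi_R(\xi,u)-\bar\varphi-\langle\hat y,u\rangle-\langle A^*(\hat y-\bar y),\xi\rangle+j\|u\|^2\ge\|\xi\|^2/j \tag{4.3}$$

for all $u$, all $\|\xi\|\le1/j$, and all $\hat y\in G$ with $\|\hat y-\bar y\|\le1/j$.

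Otherwise, take violating triples $(\xi_j,u_j,\hat y_j)$. Let $z_j=g_R(\xi_j)+u_j$, and let $B_j\ge0$ be the bracket in (3.3) with $w=\hat y_j$. The Hessian of $L_R(\cdot,\bar y)$ at $0$ is the Riemannian Hessian [1, Proposition 5.5.6]. Hence $\xi_j\neq0$ and

$$B_j+\tfrac12\langle\xi_j,\operatorname{Hess}_xL(\bar x,\bar y)\xi_j\rangle+j\|u_j\|^2\le o(\|\xi_j\|^2). \tag{4.4}$$

It follows that $u_j=o(\|\xi_j\|)$ and $B_j=O(\|\xi_j\|^2)$. Along a subsequence, $\xi_j/\|\xi_j\|\to\xi$ and $(z_j-\bar g)/\|\xi_j\|\to A\xi$.

Divide $B_j=\vartheta(\Xi(z_j))-\langle\hat y_j,z_j-\bar g\rangle$ by $\|\xi_j\|$. Lower semicontinuity gives $\vartheta(JA\xi)\le\langle\bar y,A\xi\rangle$. Moreover,

$$B_j\ge\langle\mu(\hat y_j),\Xi(z_j)-J(z_j-\bar g)\rangle=\tfrac12\|\xi_j\|^2\big(\langle\mu(\bar y),\Xi''(\bar g)[A\xi,A\xi]\rangle+o(1)\big).$$

Together with (4.4), this contradicts (2.1) and proves the claim.

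For $y$ near $\bar y$, apply (4.3) with $\hat y=\Pi_Gy$. Young's inequality and (4.2) give (4.1) with $\bar\rho=2j+2$ and $\kappa=1/j$. ∎

## 5. Convergence analysis of Riemannian ALM.

*In Sections 5 and 6, stable growth is assumed at level $\bar\rho$.* We take $\mathcal U=R(\mathcal W)$. Let $V\subset\mathcal Y$ be a closed ball about $\bar y$ whose radius $\beta$ is as in Proposition 3.2. Fix $\tau\in(0,1]$ and set

$$C_1=\frac8\tau\Big(\frac4\tau+\nu\Big),\qquad \eta=\frac1{2C_1}\le\frac{\tau^2}{64}.$$

A **run** is a sequence (1.3) with $y^0\in V$ and $x^{k+1}\in\mathcal U$ such that

$$0<\rho_k\le\rho_{k+1},\qquad\tau\rho_k\le\tilde\rho_k\le\min\{\rho_k,(1+\eta)\rho_k-\bar\rho\}, \tag{5.1}$$

$$l^{\rho_k}(x^{k+1},y^k)-\inf_{\mathcal U}l^{\rho_k}(\cdot,y^k)\le\tfrac\eta2\tilde\rho_k\|\nabla_yl^{\rho_k}(x^{k+1},y^k)\|^2. \tag{5.2}$$

Exact minimizers exist and satisfy (5.2). The step $\tilde\rho_k=\rho_k-\bar\rho$ of [26] satisfies (5.1) for any $\rho_0>\bar\rho$, with $\tau=1-\bar\rho/\rho_0$. The classical step $\tilde\rho_k=\rho_k$ does so when $\rho_0\ge\bar\rho/\eta$. Criterion (5.7b) of [26] implies (5.2) as soon as its tolerance satisfies $\varepsilon_k^2\le\eta$.

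Write $x^{k+1}=R(\xi^{k+1})$, and let $u^k$ attain the minimum defining $l^{\rho_k}(x^{k+1},y^k)$. Then $y^{k+1}=y^k-\tilde\rho_ku^k$. Put $E_k=Q_{\rho_k}(y^k)$, and let $w^k$ be the corresponding minimizer in (3.2). Thus

$$Q(w^k)\le E_k,\qquad\|w^k-y^k\|^2\le2\rho_kE_k. \tag{5.3}$$

**Lemma 5.1.** *Along every run, $y^k,w^k\in V$ and*

$$\rho_k\|u^k\|^2\le C_1E_k,\qquad \kappa\|\xi^{k+1}\|^2\le C_1E_k, \tag{5.4}$$

$$\|y^{k+1}-w\|^2\le\|y^k-w\|^2+\tilde\rho_k\big(2\nu Q(w)-E_k\big)\qquad\forall\,w\in\mathcal Y. \tag{5.5}$$

*Proof.* Suppose $y^k\in V$, so that $w^k\in V$, and drop the iteration indices. Proposition 3.2 and (5.2) give

$$\varphi_R(\xi,u)-\langle y,u\rangle+\tfrac\rho2\|u\|^2\le\bar\varphi-E+\tfrac\eta2\rho\|u\|^2. \tag{5.6}$$

Combining this with (4.1) at $w\in\mathcal Y$, we obtain

$$\tfrac\kappa2\|\xi\|^2+\tfrac{\rho-\bar\rho}2\|u\|^2+E\le\langle y-w,u\rangle+\nu Q(w)+\tfrac\eta2\rho\|u\|^2. \tag{5.7}$$

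By (5.1), $\rho-\bar\rho\ge(\tau-\eta)\rho\ge\frac34\tau\rho$. For $w=w^k$, (5.3) gives $\langle y-w,u\rangle\le4E/\tau+\tau\rho\|u\|^2/8$. Hence

$$\tfrac\kappa2\|\xi\|^2+\tfrac\tau8\rho\|u\|^2\le(4/\tau+\nu)E,$$

which proves (5.4).

For general $w\in\mathcal Y$, (5.7) and (5.1) yield

$$\|y^{k+1}-w\|^2-\|y-w\|^2=-2\tilde\rho\langle y-w,u\rangle+\tilde\rho^2\|u\|^2\le\tilde\rho\big(2\nu Q(w)-2E+2\eta\rho\|u\|^2\big).$$

Since $2\eta\rho\|u\|^2\le E$, this proves (5.5). Taking $w=\bar y$ shows that $y^{k+1}\in V$. ∎

These estimates do not make $E_k$ monotone. In finite dimension, however, they limit how far it can rise.

**Lemma 5.2.** *There is $M=M(m,\nu,\tau)$ such that $E_N\le ME_k$ for every run and all $N\ge k$.*

*Proof.* By (5.5) with $w=w^k$,

$$E_{k+1}\le Q(w^k)+\frac1{2\rho_k}\|y^{k+1}-w^k\|^2\le(1+\nu)E_k. \tag{5.8}$$

We may therefore assume $E_k>0$. Put $\Theta_0=\max\{4\nu,4/\tau\}$, $\Theta=(1+\nu)\Theta_0$ and $I=2^{2^m}$. Suppose that $E_N>\Theta^IE_k$.

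For $j=0,\dots,I$, let $n_j$ be the last index in $[k,N]$ with $E_{n_j}\le\Theta^jE_k$. Then $n_j<N$, and (5.8) gives

$$E_n>\frac{\Theta^jE_k}{1+\nu}\ge\Theta_0E_{n_i}\qquad\text{for }i<j,\ n_j\le n\le N. \tag{5.9}$$

In particular $n_0<\dots<n_I$. Set $a_j=y^{n_j}$.

Fix $i<j<l$ and take $w=w^{n_i}$. For $n_j\le n<n_l$, (5.9) implies $2\nu Q(w)\le E_n/2$. Summing (5.5) over these indices gives

$$\|a_j-w\|^2-\|a_l-w\|^2\ge\tfrac12\tilde\rho_{n_j}E_{n_j}>2\rho_{n_i}E_{n_i}\ge\|a_i-w\|^2 .$$

It follows that

$$2\langle a_l-a_j,a_j-a_i\rangle=\|a_l-w\|^2+\|a_i-w\|^2-\|a_j-w\|^2-\|a_l+a_i-a_j-w\|^2<0. \tag{5.10}$$

Fix an orthonormal basis of $\mathbb Y$. Label each $j$ by the set of closed orthants that contain $a_j-a_i$ for some $i<j$. There are at most $I$ labels, so two indices $j<l$ share one. An orthant containing $a_l-a_j$ then also contains $a_j-a_i$ for some $i<j$. This contradicts (5.10), so $M=\Theta^I$ works. ∎

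**Theorem 5.3.** *Under stable growth, every run satisfies $y^k\to y^*\in Z\cap V$ and $d(x^k,\bar x)=o(t_k^{-1/2})$. Moreover, with $s_k=\|y^k-y^*\|$,*

$$s_{k+1}^2\le s_k^2-\tau\rho_kE_k,\qquad E_{N-1}\le\frac{Ms_k^2}{\tau(t_N-t_k)}\quad(k<N). \tag{5.11}$$

*Proof.* Taking $w=\bar y$ in (5.5) shows that $\sum\rho_kE_k<\infty$. By (5.3), $w^k-y^k\to0$ and $Q(w^k)\to0$. Hence any cluster point $y^*$ lies in $Z\cap V$.

Now (5.5) with $w=y^*$ gives the first inequality in (5.11), and thus convergence. Summing that inequality from $k$ to $N-1$ and using Lemma 5.2 gives the second. Therefore $\limsup_Nt_NE_{N-1}\le Ms_k^2/\tau$ for every $k$, so $t_NE_{N-1}\to0$. The primal estimate follows from (5.4). ∎

If $E_k=0$ for some $k$, then $(x^n,y^n)=(\bar x,y^*)$ for all $n>k$, and we call the run *finite*. Otherwise $s_k>0$ for all $k$. We then put $v^k=(y^k-y^*)/s_k$ and let $\Omega$ be the set of cluster points of $\{v^k\}$.

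For $w\in Z\cap\mathcal Y$, (5.5) gives $\|y^*-w\|\le\|y^k-w\|$, that is, $2\langle v^k,w-y^*\rangle\le s_k$. Therefore

$$\Omega\subset N_Z(y^*),\qquad\text{and hence}\qquad\operatorname{dist}(y^k,Z)/s_k\to1. \tag{5.12}$$

Call a unit vector $v$ **$p$-flat at $y^*$** if there are $\sigma_j\downarrow0$ and $v_j\to v$ with $Q(y^*+\sigma_jv_j)=o(\sigma_j^p)$.

**Theorem 5.4.** *Assume stable growth. Let $p\ge2$, and consider a run that is not finite and for which no $v\in\Omega$ is $p$-flat at $y^*$. Then there is $\gamma>0$ such that*

$$E_k\ge\gamma\min\{s_k^p,\ s_k^2/\rho_k\}\qquad\forall\,k. \tag{5.13}$$

*(i) If $p=2$, then $y^k\to y^*$ Q-linearly and $x^k\to\bar x$ R-linearly.*

*(ii) If $p>2$ and $\rho_k=o(t_k)$, then $s_k\le Ct_k^{-1/(p-2)}$ and $E_k+d(x^k,\bar x)^2\le Ct_k^{-p/(p-2)}$ for $k\ge1$. For fixed parameter sequences, $C$ depends on the run only through $\gamma$.*

*Proof.* If (5.13) fails, then $E_k=o(s_k^p)$ and $\rho_kE_k=o(s_k^2)$ along a subsequence on which $v^k\to v\in\Omega$. By (5.3), $(w^k-y^*)/s_k\to v$ and $Q(w^k)=o(s_k^p)$. Thus $v$ is $p$-flat, a contradiction.

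(i) By (5.11) and (5.13), $s_{k+1}^2\le(1-\tau\gamma\min\{\bar\rho,1\})s_k^2$. Also $\kappa\|\xi^{k+1}\|^2\le C_1E_k\le C_1s_k^2/(2\bar\rho)$.

(ii) Put $\pi_k=s_k^{2-p}$ and $c=\tau\gamma(p-2)/2$. Inequalities (5.11) and (5.13), with Bernoulli's inequality, give

$$\pi_{k+1}\ge\pi_k+c\min\{\rho_k,\pi_k\}.$$

Choose $k_1\ge1$ such that $\rho_k\le ct_k$ for $k\ge k_1$, and $c'\in(0,c]$ such that $c't_{k_1}\le(2\beta)^{2-p}$. Since $s_k\le2\beta$, we have $\pi_k\ge c't_k$ for $k\le k_1$. By induction this holds for all $k$, which is the bound on $s_k$.

Since $t_{k+1}/t_k\to1$, every large $N$ admits an index $k$ with $t_N/4\le t_k\le t_N/2$. Then (5.11) gives $E_{N-1}\le Ct_N^{-p/(p-2)}$. The remaining indices are covered by $E_k\le\beta^2/(2\bar\rho)$. Now apply (5.4). ∎

*Remark 5.5.* The local dual function of [26] is $H(y)=\inf_{\mathcal W}l_R^{\bar\rho}(\cdot,y)$. By (4.1) and Proposition 3.2,

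$$Q_{\bar\rho}\le\bar\varphi-H\le\nu Q\qquad\text{on }V.$$

Thus the dual growth hypothesis of [26, Theorem 5.4] is equivalent to $Q\ge c\operatorname{dist}^2(\cdot,Z)$ near $\bar y$. For small $\beta$, this excludes 2-flat normal directions at every point of $Z\cap V$. By (5.12), Theorem 5.4(i) then gives the linear convergence proved in [26], with a fixed relative tolerance in the subproblems.

## 6. Exact orders for semialgebraic nonsmooth terms.

In this section $\theta$ is semialgebraic, and hence so is $Q$. For $y^*\in Z$, a unit vector $v$ and $\varepsilon\in(0,1/2]$, define

$$\psi(y^*,v,\varepsilon,s)=\min\Big\{1,\ \min_{\|v'-v\|\le\varepsilon}Q(y^*+sv')\Big\}.$$

Let $q(y^*,v,\varepsilon)$ be its exponent in Lemma 2.2, with value $\infty$ if $\psi$ vanishes for small $s$. These exponents take only finitely many values. We can therefore define

$$q(y^*,v)=\min_\varepsilon q(y^*,v,\varepsilon).$$

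Since $\psi$ has the same order along every sequence $s\downarrow0$, the following facts hold for $p>0$.

* (O1) The vector $v$ is $p$-flat at $y^*$ if and only if $q(y^*,v)>p$.
* (O2) If $Q(y^*+\sigma_jv_j)=O(\sigma_j^p)$ with $\sigma_j\downarrow0$ and $v_j\to v$, then $q(y^*,v)\ge p$.

If $v\in N_Z(y^*)$, the points $y^*+sv'$ above lie at distance at least $s/2$ from $Z$. Then $\psi>0$, and $q(y^*,v)$ is finite. The set

$$\mathcal P=\{q(y^*,v)\mid y^*\in Z,\ v\in N_Z(y^*),\ \|v\|=1\}\cap(2,\infty)$$

is a finite, possibly empty, set of rationals. It depends only on $\theta$, $g(\bar x)$, $Dg(\bar x)$ and $\operatorname{grad}f(\bar x)$.

The key step is to show that a run which once comes close to a slow direction stays near the set of such directions.

**Lemma 6.1.** *Let $y^*\in Z\cap V$ and $p>2$, and suppose that $T=\{v\mid\|v\|=1,\ q(y^*,v)\ge p\}$ is nonempty. Put $\varepsilon=1/100$. There are $\sigma,c>0$ with the following property. If a run converging to $y^*$ satisfies*

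$$s_{k_0}>0,\qquad\operatorname{dist}(v^{k_0},T)\le\varepsilon,\qquad\max\{s_k,\ \rho_ks_k^{p-2}\}\le\sigma\quad\forall\,k\ge k_0, \tag{6.1}$$

*then $s_N\ge ct_N^{-1/(p-2)}$ for all large $N$.*

*Proof.* All indices below are at least $k_0$. When $s_k>0$, write $\alpha_k=\operatorname{dist}(v^k,T)$.

*Step 1: comparison points.* Take a finite $\varepsilon/2$-net in $T$. At each net point $v$ we have $\psi(y^*,v,\varepsilon/2,s)=O(s^p)$. Hence there is $B>0$ such that, for small $\sigma$, every $k$ with $s_k>0$ admits a point $b^k\in\mathcal Y$ with

$$\|b^k-y^k\|\le(\alpha_k+\varepsilon)s_k,\qquad Q(b^k)\le Bs_k^p. \tag{6.2}$$

We also require $2\nu B\sigma\le5\varepsilon^2$.

*Step 2: $E_i$ is large away from $T$.* We claim that, for small $\sigma$,

$$\alpha_i>\varepsilon\quad\Longrightarrow\quad E_i\ge2^{p+1}\nu Bs_i^p. \tag{6.3}$$

If $\|w^i-y^i\|\ge\varepsilon s_i/4$, then $E_i\ge\varepsilon^2s_i^2/(32\rho_i)\ge\varepsilon^2s_i^p/(32\sigma)$, which suffices. Otherwise $w^i=y^*+s'v'$, where $s_i/2\le s'\le2s_i$, $\|v'\|=1$ and $\operatorname{dist}(v',T)\ge\varepsilon/2$. By (O2) and compactness, $s^{-p}Q(y^*+sv')\to\infty$ as $s\downarrow0$, uniformly over such $v'$. Since $E_i\ge Q(w^i)$, (6.3) follows.

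*Step 3: the directions stay near $T$.* We show by induction that $s_N>0$ and $\alpha_N\le11\varepsilon$. Let $N>k_0$, and let $k<N$ be the last index with $\alpha_k\le\varepsilon$. By (5.5) and (6.2),

$$\|y^{k+1}-b^k\|^2\le4\varepsilon^2s_k^2+2\nu B\rho_ks_k^p\le9\varepsilon^2s_k^2 .$$

Suppose that $k<i<N$ and $\|y^i-b^k\|\le3\varepsilon s_k$. Then $s_i\ge(1-5\varepsilon)s_k\ge s_k/2$. As $\alpha_i>\varepsilon$, (6.3) gives $E_i\ge2\nu Q(b^k)$. By (5.5), $\|y^{i+1}-b^k\|\le3\varepsilon s_k$ as well.

Therefore $\|y^N-y^k\|\le5\varepsilon s_k$. This implies $s_N>0$ and $\|v^N-v^k\|\le10\varepsilon$, which completes the induction.

*Step 4: the time needed to halve the error.* By Step 3 and (6.2), $\|b^k-y^k\|\le s_k/8$ for all $k$. Summing (5.5) with $w=b^k$, we obtain

$$s_N\ge\tfrac34s_k-\big(2\nu B(t_N-t_k)s_k^p\big)^{1/2}\qquad(N>k). \tag{6.4}$$

In particular $s_{k+1}\ge s_k/2$. For large $N$, let $k$ be the last index with $s_k\ge2s_N$. Then $k<N$ and $s_k\le4s_N$. By (6.4), $32\nu Bt_Ns_k^{p-2}\ge1$, and the assertion follows. ∎

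We can now prove the main result.

**Theorem 6.2.** *Assume that stable growth holds at $(\bar x,\bar y)$ and that $\theta$ is semialgebraic. Every run with $\rho_k=o(t_k)$ satisfies exactly one of the following alternatives.*

*(a) The run is finite, or $y^k\to y^*$ Q-linearly and $x^k\to\bar x$ R-linearly.*

*(b) The number $p=\max_{v\in\Omega}q(y^*,v)$ belongs to $\mathcal P$, and*

$$\|y^k-y^*\|\asymp\operatorname{dist}(y^k,Z)\asymp t_k^{-1/(p-2)},\qquad d(x^k,\bar x)=O\big(t_k^{-p/(2p-4)}\big).$$

*If (b) holds and $\theta$ is also $\mathcal C^2$-reducible at $\bar g$, then there is an integer $\ell$, depending on the run, such that*

$$\max_{k<i\le k+\ell}d(x^i,\bar x)\asymp t_k^{-p/(2p-4)}. \tag{6.5}$$

*Proof.* The alternatives exclude each other because $t_{k+1}/t_k\to1$. Consider a run that is not finite. By (5.12) and the finiteness of the set of exponents, $p=\max_\Omega q(y^*,\cdot)$ is attained and finite. If $p\le2$, then (O1) and Theorem 5.4(i) give (a).

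Let $p>2$, so that $p\in\mathcal P$. By (O1), no vector of $\Omega$ is $p$-flat, and Theorem 5.4(ii) gives the upper bounds in (b). In particular $\rho_ks_k^{p-2}\le C\rho_k/t_k\to0$. Since $\Omega$ meets the set $T$ of Lemma 6.1, condition (6.1) holds for some $k_0$. That lemma and (5.12) give the lower bounds. Together with (5.13), we also obtain

$$E_k\asymp t_k^{-p/(p-2)}. \tag{6.6}$$

It remains to prove the lower bound in (6.5). Consider iteration $k$, drop the indices, and put $w=w^k$ and $u'=(y-w)/\rho$. The right-hand side of (3.4) is at least $-Q(w)-K\|\xi\|^2$. Inserting this into (5.6) gives

$$\rho\|u-u'\|^2\le2K\|\xi\|^2+\eta\rho\|u\|^2 .$$

Since $y^{k+1}-w=\rho u'-\tilde\rho u$, the first inequality in (5.8) yields

$$\begin{aligned}E_{k+1}&\le E_k-\tilde\rho\langle u',u\rangle+\tfrac{\tilde\rho}2\|u\|^2\\&\le E_k-\tfrac{\tilde\rho}4\|u\|^2+\tilde\rho\|u-u'\|^2\le E_k-\tfrac\tau8\rho\|u\|^2+2K\|\xi\|^2.\end{aligned} \tag{6.7}$$

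Next apply (3.4) at $\hat w=\Pi_Gw$, where $\Delta(\hat w)=0$. With (5.6), (4.2) and (5.3), this gives

$$E_k\le\langle y-\hat w,u\rangle-\langle A^*(\hat w-\bar y),\xi\rangle+\tfrac K4\|\xi\|^2\le C\sqrt{E_k}\,\big(\sqrt\rho\,\|u\|+\|\xi\|\big)+\tfrac K4\|\xi\|^2 .$$

Hence $E_k\le C(\rho\|u\|^2+\|\xi\|^2)$. By (6.7), there is $c\in(0,1)$ with $E_{k+1}\le(1-c)E_k+C\|\xi^{k+1}\|^2$. Iterating, we get

$$E_{k+\ell}\le(1-c)^\ell E_k+\frac Cc\max_{k<i\le k+\ell}\|\xi^i\|^2 .$$

Let $c_1\le c_2$ be the two constants in (6.6), and choose $\ell$ with $(1-c)^\ell c_2\le c_1/2$. Since $t_{k+\ell}/t_k\to1$, the lower bound in (6.5) follows. ∎

The condition $\rho_k=o(t_k)$ covers bounded penalties, for which $t_k\asymp k$, and penalties of order $k^a$ with $a>0$. When the multiplier is unique, the slowest order always occurs.

**Corollary 6.3.** *In the setting of Theorem 6.2, let $Z=\{\bar y\}$ and fix the parameter sequences. Then $\mathcal P=\emptyset$ if and only if dual quadratic growth holds at $\bar y$. If $\mathcal P\ne\emptyset$, there is a nonempty open cone $\mathcal C$ such that every run with $y^0-\bar y\in\mathcal C$ sufficiently small satisfies (b) with $p=\max\mathcal P$.*

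*Proof.* All unit vectors are normal to $Z$. By (O1) and compactness, $Q\ge c\|\cdot-\bar y\|^p$ on $V$ for some $c>0$ exactly when $q(\bar y,v)\le p$ for all $v$. With $p=2$ and Remark 5.5, this proves the first claim.

Let $p=\max\mathcal P$. Either $\|w^k-\bar y\|\ge s_k/2$ or $\|w^k-y^k\|\ge s_k/2$. Hence (5.13) holds with $\gamma$ independent of the run. By Theorem 5.4(ii), whose recursion also applies to finite runs, $\rho_ks_k^{p-2}\to0$ uniformly over all runs. As $s_k\le s_0$, the last condition in (6.1) holds with $k_0=0$ when $s_0$ is small.

Take $\mathcal C=\{h\ne0\mid\operatorname{dist}(h/\|h\|,T)<\varepsilon\}$. Lemma 6.1 gives $s_k\ge ct_k^{-1/(p-2)}$, which excludes (a) and every smaller exponent. ∎

## 7. Applications and examples.

### 7.1. Semidefinite constraints.

Let $\theta$ be the indicator of $\mathbb S^n_+$, which is semialgebraic and reducible. If the columns of $P$ form an orthonormal basis of $\ker\bar g$, then $G=\{-PYP^\top\mid Y\succeq0\}$. Thus $Z$ corresponds to the set of $Y\succeq0$ in an affine space $\mathcal A$.

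Let $d_0$ be the singularity degree of this system, that is, the least number of facial reduction steps needed to reach the smallest face containing its solutions. Sturm's theorem [23] states that, on bounded sets of matrices $Y\succeq0$, the distance to the solution set is at most $C\operatorname{dist}(Y,\mathcal A)^{2^{-d_0}}$.

**Corollary 7.1.** *Let $\theta$ be the indicator of $\mathbb S^n_+$, assume the M-SOSC, and consider a run with $\rho_k=o(t_k)$. In alternative (b) of Theorem 6.2, we have $4\le p\le2^{d_0+1}$. In particular, either of the conditions*

$$\liminf_k\sqrt{t_k}\,\operatorname{dist}(y^k,Z)=0,\qquad d(x^k,\bar x)=o(1/t_k)$$

*implies finite or linear convergence.*

*Proof.* Write $p=q(y^*,v)>2$ with $v\in\Omega$. By (4.2) and Sturm's theorem, $Q(y)\ge c\operatorname{dist}(y,Z)^{2^{d_0+1}}$ for $\|y-\bar y\|\le1$. Since $v\in N_Z(y^*)$, we get $p\le2^{d_0+1}$.

By (O1), $v$ is 2-flat. Then (4.2) shows that $A^*v=0$ and that $v$ is tangent to $G$ at $y^*$. We can thus write $y^*=-PY^*P^\top$ and $v=-PSP^\top$, where the quadratic form of $S$ is nonnegative on $\ker Y^*$.

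For a unit vector $z$ with component $z_1$ in the range of $Y^*$,

$$z^\top(Y^*+sS)z\ge c\|z_1\|^2-3s\|S\|\|z_1\|\ge-Cs^2 .$$

Hence $y^*+sv-Cs^2PP^\top\in G$, and the value of $Q$ at this point is $O(s^4)$. By (O2), $p\ge4$.

Finally, $p\ge4$ gives $1/(p-2)\le1/2$ and $p/(2p-4)\le1$. Each displayed condition therefore contradicts (b) or (6.5). ∎

When $d_0=1$, the only behavior other than finite or linear convergence has dual order $t_k^{-1/2}$ and primal order $t_k^{-1}$, the latter in the sense of (6.5). It occurs for

$$\min\ x_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad\operatorname{Diag}(x_1,x_2)\in\mathbb S_+^2,\quad x\in\mathbb R^2,$$

a problem in the spirit of [5, Example 4.54]. Strong variational sufficiency holds at $\bar x=0$ by strong convexity, and the unique multiplier is $\bar y=-\operatorname{Diag}(1,0)$. At $y=-(1,s)^\top(1,s)$ we have $Q(y)=s^4/(2K)$, so $\mathcal P\ne\emptyset$. By Corollaries 6.3 and 7.1, these orders are attained from an open set of initial multipliers with $\bar y$ in its closure.

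### 7.2. Linear convergence without dual quadratic growth.

Take $\mathcal M=\mathbb R$, $f(x)=x^2/2$ and $g\equiv0\in\mathbb R^2$. Define $\theta$ by

$$\theta^*(y)=\max_{0\le a\le1}a^4(2ay_1-a^2-y_2)\quad\text{for }y\in\mathbb R^2_+,\qquad\theta^*(y)=\infty\quad\text{otherwise}.$$

Strong variational sufficiency holds at $(\bar x,\bar y)=(0,0)$, and $Q=\theta^*$. Near the origin, $Z=\{y\mid y_1\ge0,\ y_2\ge y_1^2\}$. We have $Q(s,0)=O(s^6)$, while $\operatorname{dist}((s,0),Z)$ is of order $s^2$. Thus dual quadratic growth fails in every neighborhood of $\bar y$.

At a point $(a,a^2)$ with $0<a<1$, the affine function indexed by $a$ shows that $Q$ grows linearly in directions near the normal. At points of $Z$ with $y_1=0$, directions near a unit normal leave $\mathbb R^2_+$. Hence no normal direction is 2-flat. By Theorem 5.4(i), every run converges finitely or linearly.

### 7.3. Several orders in one problem.

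Keep $f$ and $g$ as in Section 7.2, and let $\theta^*(y)=y_1^4+y_2^6$. An exact run that starts at a nonzero point of a coordinate axis stays on that axis. Its exponent is $p=4$ on the first axis and $p=6$ on the second. The dependence of $p$ on the run in Theorem 6.2 therefore cannot be removed.

## 8. Conclusion.

We have analyzed the RALM locally under stable growth, without any growth assumption on the dual problem. For semialgebraic $\theta$ and $\rho_k=o(t_k)$, each run is finite, linear, or of an exact power order taken from a finite list. Second-order information about $f$, $g$ and the manifold affects the hypothesis and the constants, but not this list.

Two questions remain open here. We have not determined which elements of $\mathcal P$ are attained when the multiplier is not unique. We also do not know whether (6.5) always holds with $\ell=1$.
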